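\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}

\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill $\Box$\medskip}
\newcommand{\proofof}[1]{\noindent\textsc{Proof of #1}.\ }

\begin{document}

\centerline{\Large A Short Proof of the Tail Asymptotics of Aggregated Dirichlet Risks}
\vskip 0.4cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.4cm

\noindent{\bf Abstract:} For a Dirichlet random vector whose radius is in the Gumbel
max-domain of attraction, Hashorva found the exact tail asymptotics of
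$\sum_i\lambda_iX_i^p$, with non-negative weights if $p\ge1$ and positive weights if $0<p<1$.
We give a short and self-contained proof of his theorem. One change of scale and dominated
convergence settle all three regimes $p>1$, $p=1$ and $p<1$. No induction on the dimension and
no theorem on tails of products is needed. The proof gives the constant for $p<1$ in closed
form, and it also applies when the radius is in the Weibull max-domain of attraction.

\section{Introduction and Main Result}

Fix $\vk\alpha=(\alpha_1,\ldots,\alpha_d)\in(0,\infty)^d$ and put $\oa=\sum_{i=1}^d\alpha_i$.
Take independent random variables $R,Y_1,\ldots,Y_d$, where $R>0$ has distribution function
(df) $F$ and $Y_i$ has the $Gamma(\alpha_i,1)$ law. Then
\begin{equation}\label{stoc}
\vk X=(X_1,\ldots,X_d)=R\,\vk U,\qquad U_i=\frac{Y_i}{Y_1+\cdots+Y_d},
\end{equation}
is a Dirichlet random vector with parameter $\vk\alpha$ and radius $R$. Our subject is the upper
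tail of the aggregated risk $S_p=\sum_{i=1}^d\lambda_iX_i^p$, where $p>0$. The weights are
normalised so that, for some $1\le m\le d$,
\begin{equation}\label{weights}
1=\lambda_1=\cdots=\lambda_m>\lambda_{m+1}\ge\cdots\ge\lambda_d\ge0 .
\end{equation}
Write $\oF=1-F$ and let $x_F$ be the upper endpoint of $F$. The df $F$ lies in the Gumbel
max-domain of attraction (MDA) if there is a positive function $w$ such that
\begin{equation}\label{gumbel}
\psi_u(x):=\frac{\oF(u+x/w(u))}{\oF(u)}\longrightarrow e^{-x},\qquad u\uparrow x_F,
\end{equation}
for every $x\ge0$; background can be found in \cite{Res}. As usual, $a\sim b$ means $a/b\to1$.

The purpose of this note is to give a simple proof of the following result. It is Theorem 1.1
of Hashorva \cite{H}, with formula \eqref{const} added.

\begin{theo}\label{Th1}
Let $\vk X$ be given by \eqref{stoc}, let the weights satisfy \eqref{weights}, and assume
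\eqref{gumbel} with $x_F\in\{1,\infty\}$. The following relations hold as $u\uparrow x_F$.

\noindent a) Let $p>1$. Put $\ha=\max_{i\le m}\alpha_i$ and $m^*=\#\{i\le m:\alpha_i=\ha\}$. Then
\begin{equation}\label{sta}
\pk{S_p>u^p}\sim\pk{\sum_{i=1}^mX_i^p>u^p}\sim
m^*\frac{\Gamma(\oa)}{\Gamma(\ha)}\,(uw(u))^{\ha-\oa}\,\oF(u).
\end{equation}
b) Let $p=1$ and $m<d$. Then
\begin{equation}\label{stb}
\pk{S_1>u}\sim\frac{\Gamma(\oa)}{\Gamma(\sum_{i=1}^m\alpha_i)}
\Biggl(\prod_{i=m+1}^d(1-\lambda_i)^{-\alpha_i}\Biggr)(uw(u))^{-\sum_{i=m+1}^d\alpha_i}\,\oF(u).
\end{equation}
c) Let $0<p<1$ and let all weights be positive. Put
$\tl=\bigl(\sum_{i=1}^d\lambda_i^{1/(1-p)}\bigr)^{1-p}$ and $\theta_i=(\lambda_i/\tl)^{1/(1-p)}$.
Then
\begin{equation}\label{stc}
\pk{S_p>\tl u^p}\sim C\,(uw(u))^{-(d-1)/2}\,\oF(u),
\end{equation}
where
\begin{equation}\label{const}
C=\Gamma(\oa)\Bigl(\frac{2\pi}{1-p}\Bigr)^{(d-1)/2}
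\prod_{i=1}^d\frac{\theta_i^{\alpha_i-1/2}}{\Gamma(\alpha_i)} .
\end{equation}
\end{theo}

\noindent{\bf Remarks}: a) All three statements have the form
\begin{equation}\label{form}
\pk{S_p>\Lambda u^p}\sim C\,(uw(u))^{-\beta}\,\oF(u),
\end{equation}
where $\Lambda$ is the maximum of $\sum_i\lambda_ix_i^p$ over the unit simplex. This maximum is
attained at $m$ vertices if $p>1$, on a face if $p=1$, and at the interior point
$\vk\theta=(\theta_1,\ldots,\theta_d)$ if $p<1$. The function falls off linearly in the first two
cases and quadratically in the third. Accordingly, $C$ comes from Gamma integrals or from a
Gaussian integral.\\
b) If $p=1$ and $m=d$, then $S_1=R$, so nothing is lost by the condition $m<d$ in statement b).

\medskip
Section 2 compares the proof with earlier work and states the analogue for the Weibull MDA.
Section 3 contains the proofs. They use two known consequences of \eqref{gumbel}, which are
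proved in the Appendix.

\section{Discussions and Extensions}

To our knowledge, the only earlier proof of all three statements is the one in \cite{H}. It first
finds the tail of $\sum_i\lambda_iU_i^p$ at its upper endpoint. This is done by splitting off one
Beta factor at a time, with a separate induction in each regime. The induction steps rest on a
four-part lemma about bivariate sums and on a product formula in the Weibull MDA. The radius is
then brought in through the Gumbel product formula of Hashorva, Pakes and Tang
\cite[Theorem 3.1]{HPT}.

The proof below omits both stages. We condition on $\vk U$, which turns the tail probability into
a Laplace integral with $\psi_u(x)$ in place of $e^{-x}$, and we rescale all the relevant
coordinates at once. In each regime it remains only to write down one Taylor expansion. The tail
of $\sum_i\lambda_iU_i^p$ is never computed, and no result on regular variation or extreme values
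is quoted.

The ingredients are not new. Rescaling around the maximum is Laplace's method; a very general
version, allowing corners and non-exponential kernels, is given by Ievlev \cite{I}. Its use with
a radius in the Gumbel MDA is familiar from bivariate elliptical and polar models, see Berman
\cite{B} and Foug\`eres and Soulier \cite{FS}. Hashorva \cite{H2} combines such a localisation
with a polynomial bound on $\psi_u$ to treat orthant probabilities of linearly transformed
Dirichlet vectors. The bound itself goes back to Davis and Resnick \cite[Proposition 1.1]{DR}.

The closest general result is Theorem 3 of Hashorva, Korshunov and Piterbarg \cite{HKP}. It
concerns $C^2$ homogeneous functions with non-degenerate maxima, and an angular density that is
positive, bounded and continuous. After localisation, this is the situation of statement c). In
a) and b) the maximum lies on the boundary of the simplex, where the Dirichlet density in general
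vanishes or is unbounded.

The Gaussian case provides a check on \eqref{const}. Let $X_i=\eta_i^2$ with independent standard
normal $\eta_i$, so that $\alpha_i=1/2$, $R$ is chi-square with $d$ degrees of freedom, and
$w=1/2$. For unit weights and $0<p<1$, statement c) reads
\[
\pk{\sum_{i=1}^d|\eta_i|^{2p}>d^{1-p}u^p}\sim
\frac{2^d}{(2-2p)^{(d-1)/2}}\,\frac{e^{-u/2}}{\sqrt{2\pi u}},\qquad u\to\infty .
\]
Integrating the density asymptotics in \cite[Example 1]{HKP}, which is a special case of a result
of Rootz\'en \cite{Ro}, gives the same formula.

\subsection{Weibull MDA}

Now let $x_F=1$ and replace \eqref{gumbel} by the condition that, for some $\gamma\ge0$ and every
$x>0$,
\begin{equation}\label{weib}
\frac{\oF(1-xs)}{\oF(1-s)}\longrightarrow x^\gamma,\qquad s\downarrow0 .
\end{equation}
For $\gamma>0$ this defines the Weibull MDA. Only the limiting kernel in our proof changes.

\begin{theo}\label{Th2}
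Assume \eqref{stoc}, \eqref{weights} and \eqref{weib} with $x_F=1$. Let $p$ and the weights be as
in one of the cases a), b), c) of Theorem \ref{Th1}, and let $\Lambda,\beta,C$ be the
corresponding constants in \eqref{form}. Then
\[
\pk{S_p>\Lambda u^p}\sim C\,\frac{\Gamma(\gamma+1)}{\Gamma(\beta+\gamma+1)}\,(1-u)^\beta\,\oF(u),
\qquad u\uparrow1 .
\]
\end{theo}

Case b) is Theorem 2.1 of \cite{H}, where analogues in the other cases are mentioned but not
stated. The exponent is printed there as $-\beta$, which is a misprint since $S_1\le R$.

\section{Proofs}

We write $t=uw(u)$ and $|\vk v|=\sum_i|v_i|$. Limits in $u$ are taken as $u\uparrow x_F$. The
functions $\psi_u$ are non-increasing and their limit is continuous, so the convergence in
\eqref{gumbel} is uniform for bounded $x\ge0$. Lemma \ref{Lrad} in the Appendix shows that, for
each $N\ge1$,
\begin{equation}\label{rad}
t\to\infty\qquad\text{and}\qquad
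\psi_u(x)\le\Bigl(\frac{2N}{1+x}\Bigr)^{N}\quad\text{for all $x\ge0$, once $u$ is close to $x_F$.}
\end{equation}
The next lemma is the change of scale that serves all three regimes.

\begin{lem}\label{Lscale}
Assume \eqref{gumbel}. Let $K$ be $(0,\infty)^n$ or $\R^n\setminus\{\vk0\}$, and let
$r,\beta,c>0$. Let $g,Q:K\to(0,\infty)$ be continuous and positively homogeneous of degrees
$r\beta-n$ and $r$, respectively, with $g$ integrable over bounded sets and
$Q(\vk v)\ge c|\vk v|^r$. Let $\vk V$ be a random vector in $K$ with density $f$, and let
$\varphi$ be a Borel function. If $f(\vk v)\sim g(\vk v)$ and $\varphi(\vk v)\sim Q(\vk v)$ as
$\vk v\to\vk0$ in $K$, then for every small enough $\delta>0$
\[
t^\beta\,\E{\psi_u(t\varphi(\vk V));\,|\vk V|<\delta}\longrightarrow
\int_Ke^{-Q(\vk y)}g(\vk y)\,d\vk y\in(0,\infty).
\]
\end{lem}

\proofof{Lemma \ref{Lscale}} Take $\delta$ so small that $f\le2g$ and $\varphi\ge Q/2$ for
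$|\vk v|<\delta$. Substitute $\vk v=\ve\vk y$ with $\ve=t^{-1/r}\to0$. By homogeneity, the
left-hand side equals
\[
\int_{K\cap\{|\vk y|<\delta/\ve\}}
\psi_u\Bigl(Q(\vk y)\frac{\varphi(\ve\vk y)}{Q(\ve\vk y)}\Bigr)\,
\frac{f(\ve\vk y)}{g(\ve\vk y)}\,g(\vk y)\,d\vk y .
\]
The integrand tends to $e^{-Q(\vk y)}g(\vk y)$. By \eqref{rad}, it is at most a constant times
$(1+|\vk y|^r)^{-N}g(\vk y)$. This function is integrable for $N>\beta$, because the integral of
$g$ over $\{|\vk y|\le s\}$ is proportional to $s^{r\beta}$. Dominated convergence finishes the
proof. \QED

\proofof{Theorem \ref{Th1}} For $d=1$ we have $S_p=R^p$ and the assertions are identities, so let
$d\ge2$. On the simplex $\Delta=\{\vk x\in[0,1]^d:\sum_ix_i=1\}$ put
\[
h(\vk x)=\sum_{i=1}^d\lambda_ix_i^p,\qquad \Lambda=\max_\Delta h,\qquad
D(\vk x)=\bigl(h(\vk x)/\Lambda\bigr)^{-1/p}-1\in[0,\infty].
\]
Since $S_p=R^ph(\vk U)$, the event $\{S_p>\Lambda u^p\}$ is the event $\{R>u+uD(\vk U)\}$.
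Conditioning on $\vk U$ gives
\begin{equation}\label{ident}
\frac{\pk{S_p>\Lambda u^p}}{\oF(u)}=\E{\psi_u(tD(\vk U))}.
\end{equation}
Outside any open neighbourhood of the set of maximisers of $h$ we have $D\ge\eta$ for some
$\eta>0$, by compactness. That part of $\Delta$ contributes at most $\psi_u(t\eta)$ to
\eqref{ident}, which is $O(t^{-N})$ for every $N$ by \eqref{rad}. It therefore suffices to
evaluate \eqref{ident} near the maximisers.

For a non-empty proper subset $J$ of $\{1,\ldots,d\}$ put $\alpha_J=\sum_{i\in J}\alpha_i$. As
$\sum_{i\in J}Y_i$ has the $Gamma(\alpha_J,1)$ law, the vector $\vk V=(U_i)_{i\notin J}$ has the
usual Dirichlet density (see \cite[Chapter 49]{KBJ})
\begin{equation}\label{dens}
\frac{\Gamma(\oa)}{\Gamma(\alpha_J)}\,(1-|\vk v|)^{\alpha_J-1}
\prod_{i\notin J}\frac{v_i^{\alpha_i-1}}{\Gamma(\alpha_i)},\qquad v_i>0,\quad|\vk v|<1 .
\end{equation}
Suppose that $D(\vk U)=\varphi(\vk V)$, where
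$\varphi(\vk v)\sim Q(\vk v)=\sum_{i\notin J}c_iv_i$ and all $c_i>0$. Apply Lemma \ref{Lscale}
with $r=1$, $\beta=\oa-\alpha_J$, and $g$ equal to \eqref{dens} without the factor
$(1-|\vk v|)^{\alpha_J-1}$. The limit is a product of Gamma integrals, and we get
\begin{equation}\label{face}
\E{\psi_u(tD(\vk U));\,|\vk V|<\delta}\sim
\frac{\Gamma(\oa)}{\Gamma(\alpha_J)}\prod_{i\notin J}(c_it)^{-\alpha_i}.
\end{equation}

a) For $p>1$ we have $\lambda_ix_i^p\le x_i$, with equality only if $x_i=0$ or
$x_i=\lambda_i=1$. Hence $\Lambda=1$, and the maximisers are the vertices $x_j=1$, $j\le m$. Fix
$j\le m$ and take $J=\{j\}$. In the coordinates $\vk v=(x_i)_{i\ne j}$,
\[
h=(1-|\vk v|)^p+\sum_{i\ne j}\lambda_iv_i^p=1-p|\vk v|+o(|\vk v|).
\]
So $D\sim|\vk v|$, and \eqref{face} holds with all $c_i=1$. The $m$ neighbourhoods
$\{x_j>1-\delta\}$ are disjoint for $\delta<1/2$. Thus \eqref{ident} is asymptotic to
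\[
\sum_{j=1}^m\frac{\Gamma(\oa)}{\Gamma(\alpha_j)}\,t^{\alpha_j-\oa}\sim
m^*\frac{\Gamma(\oa)}{\Gamma(\ha)}\,t^{\ha-\oa}.
\]
This holds in particular when $\lambda_i=0$ for all $i>m$, which gives both relations in
\eqref{sta}.

b) For $p=1$ we have $h(\vk x)=1-\sum_{i>m}(1-\lambda_i)x_i$. Hence $\Lambda=1$, the maximisers
form the face $\{x_i=0,\ i>m\}$, and $D\sim\sum_{i>m}(1-\lambda_i)x_i$ near this face. Now
\eqref{face} with $J=\{1,\ldots,m\}$ and $c_i=1-\lambda_i$ gives \eqref{stb}.

c) We have $\sum_i\theta_i=1$ and $\lambda_i=\tl\theta_i^{1-p}$. As $s\mapsto s^p$ is strictly
concave,
\[
h(\vk x)/\tl=\sum_{i=1}^d\theta_i(x_i/\theta_i)^p\le\Bigl(\sum_{i=1}^dx_i\Bigr)^p=1,
\]
with equality exactly at $\vk x=\vk\theta$. Hence $\Lambda=\tl$. Put $v_i=x_i-\theta_i$ and use
the coordinates $\vk v=(v_1,\ldots,v_{d-1})$, so that $v_d=-\sum_{i<d}v_i$. The linear terms
cancel in Taylor's formula, which leaves
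\[
h/\tl=1-pQ(\vk v)+o(|\vk v|^2),\qquad Q(\vk v)=\frac{1-p}{2}\sum_{i=1}^d\frac{v_i^2}{\theta_i}.
\]
The form $Q$ is positive definite, so $D\sim Q$. By \eqref{dens} with $J=\{d\}$, the density of
$(U_i-\theta_i)_{i<d}$ is continuous at $\vk0$ with value
$A=\Gamma(\oa)\prod_{i=1}^d\theta_i^{\alpha_i-1}/\Gamma(\alpha_i)$. Lemma \ref{Lscale} with
$g\equiv A$, $r=2$ and $\beta=(d-1)/2$ proves \eqref{stc} with
$C=A\int_{\R^{d-1}}e^{-Q(\vk y)}d\vk y$.

To evaluate the integral, put $\sigma^2=1/(1-p)$. The convolution of the normal densities
$N(0,\sigma^2\theta_i)$, $i\le d$, is the $N(0,\sigma^2)$ density. At the point $0$ this says
\[
\prod_{i=1}^d(2\pi\sigma^2\theta_i)^{-1/2}\int_{\R^{d-1}}e^{-Q(\vk y)}\,d\vk y
=(2\pi\sigma^2)^{-1/2},
\]
and \eqref{const} follows. \QED

\proofof{Theorem \ref{Th2}} Define $\psi_u$ and $t$ as before, now with $w(u)=1/(1-u)$. Then
$t\sim1/(1-u)$, while $\psi_u\le1$ and $\psi_u$ vanishes on $[1,\infty)$. So \eqref{rad} holds
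again. By \eqref{weib} and monotonicity, $\psi_u(x)\to(1-x)^\gamma$ locally uniformly on $[0,1)$.
In the setting of Lemma \ref{Lscale}, homogeneity gives $\int_{\{Q\le s\}}g=\kappa s^\beta$ for
some $\kappa\in(0,\infty)$. In particular, $\{Q=1\}$ is a null set and
$\int_Ke^{-Q}g=\kappa\,\Gamma(\beta+1)$. The proof of that lemma therefore applies, with the limit
\[
\int_{\{Q<1\}}(1-Q)^\gamma g=\kappa\beta\int_0^1(1-s)^\gamma s^{\beta-1}\,ds
=\frac{\Gamma(\gamma+1)}{\Gamma(\beta+\gamma+1)}\int_Ke^{-Q}g .
\]
The proof of Theorem \ref{Th1} used \eqref{gumbel} only through \eqref{rad} and Lemma
\ref{Lscale}. Repeating it with this additional factor gives the claim. \QED

\section{Appendix}

Both assertions of \eqref{rad} are known, see \cite[Chapter 1]{Res} and
\cite[Proposition 1.1]{DR}. They are usually derived from the von Mises representation of $\oF$.
We obtain them directly from \eqref{gumbel}, by the kind of iteration used for Potter's bounds.

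\begin{lem}\label{Lrad}
Assume \eqref{gumbel} with $x_F\in\{1,\infty\}$. For each $N\ge1$ there is $u_0\in(0,x_F)$ such
that $\psi_u(x)\le(2N/(1+x))^N$ for all $u\in[u_0,x_F)$ and $x\ge0$. Moreover, $uw(u)\to\infty$ as
$u\uparrow x_F$.
\end{lem}

\proofof{Lemma \ref{Lrad}} Put $Tu=u+N/w(u)$. Since $\oF(Tu)\sim e^{-N}\oF(u)$, we have
$u<Tu<x_F$ for $u$ near $x_F$. Hence $\oF(T^2u)\sim e^{-2N}\oF(u)$, whereas
$\oF(u+3N/w(u))\sim e^{-3N}\oF(u)$. As $\oF$ is non-increasing, $T^2u<u+3(Tu-u)$ eventually. So
there is $u_0\in(0,x_F)$ such that $T$ maps $[u_0,x_F)$ into itself and, on this interval,
\[
\oF(Tu)\le2^{-N}\oF(u),\qquad T^2u-Tu\le2(Tu-u).
\]
Iteration gives $\oF(T^ku)\le2^{-kN}\oF(u)$ and $T^ku\le u+(2^k-1)N/w(u)$ for all $k\ge0$. Given
$x\ge0$, choose $k$ with $2^k\le1+x/N<2^{k+1}$. Then $T^ku\le u+x/w(u)$, and so
\[
\psi_u(x)\le2^{-kN}\le\Bigl(\frac{2}{1+x/N}\Bigr)^N\le\Bigl(\frac{2N}{1+x}\Bigr)^N .
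\]

For the second assertion, note that $T^ku_0\uparrow x_F$ because $\oF(T^ku_0)\to0$. Given
$u\in[Tu_0,x_F)$, let $v$ be the point of this sequence with $Tv\le u<T^2v$. Then $u=v+x/w(v)$
with $N\le x\le3N$, and $v\uparrow x_F$ as $u\uparrow x_F$. Since \eqref{gumbel} is uniform for
bounded $x$,
\[
\frac{\oF(u+2/w(v))}{\oF(u)}=\frac{\psi_v(x+2)}{\psi_v(x)}\to e^{-2},
\qquad\text{while}\qquad\frac{\oF(u+1/w(u))}{\oF(u)}\to e^{-1}.
\]
Thus $w(u)>w(v)/2$ eventually. Together with $u>N/w(v)$, this gives $uw(u)>N/2$ eventually, and
$N$ was arbitrary. \QED

\end{document}
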